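# Fully polynomial domination schemes for objectives of bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm for an optimization problem has domination ratio at least $1-\epsilon$ if, on every instance, at most an $\epsilon$-fraction of the feasible solutions are better than its output. We show that this ratio can be achieved deterministically, in time polynomial in the input size and in $1/\epsilon$, under two assumptions. The objective is a polynomial of fixed degree, and a uniformly random feasible solution is assembled from explicit lists and random permutations by random choices and disjoint unions. In particular, for all fixed $C$ and $r$ there are deterministic polynomial time algorithms with domination ratio at least $1-n^{-C}$ for MaxCut, Max-$r$-CSP and the quadratic assignment problem, with arbitrary rational weights. The method approximates the whole distribution of the objective. It therefore also gives a deterministic fully polynomial algorithm for additive approximate counting for polynomial threshold functions of any fixed degree.

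**Keywords:** Domination analysis; Derandomization; Quadratic assignment; Polynomial threshold functions

## 1 Introduction

Domination analysis, introduced by Glover and Punnen [8], judges a heuristic by the rank of its output among all feasible solutions. An algorithm has *domination ratio* at least $1-\epsilon$ if its output is always beaten by at most an $\epsilon$-fraction of them.

For the asymmetric traveling salesman problem, Gutin and Yeo [10] obtained ratio $\Omega(1/n)$ in polynomial time, and Kühn and Osthus [15] obtained $1/2-o(1)$. Kühn, Osthus and Patel [16] reached $1-n^{-1/29}$ for symmetric instances with weights in $\{0,1\}$. For the quadratic assignment problem, [10] gives ratio $\Omega(1/n^2)$ when $n$ is a prime power. Alon, Gutin and Krivelevich [1] obtained $1-o(1)$ for the partition problem, $1/40$ for MaxCut, and $2^{-O(r)}$ for weighted constraint satisfaction with constraints of arity $r$ (Max-$r$-CSP).

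As noted at the end of [1], randomness makes all these tasks easy. The best of $O(1/\epsilon)$ random solutions is very likely to be in the top $\epsilon$-fraction, so any ratio $1-n^{-C}$ is within reach of a randomized polynomial time algorithm. It is natural to ask whether deterministic algorithms can do as well. Define a *fully polynomial domination scheme* to be a deterministic algorithm which, given an instance and $\epsilon$, achieves ratio at least $1-\epsilon$ in time polynomial in the input size and $1/\epsilon$.

The closest earlier work concerns the problem of estimating $\Pr(f(x)\ge0)$ within an additive error $\epsilon$, where $f$ has degree $r$ and $x$ is uniform in $\{-1,1\}^n$. For $r=1$ there is a deterministic fully polynomial algorithm, even with relative error [9]. For fixed $r$, the generators of Meka and Zuckerman [17] (see also Kane [13]) give time $n^{\mathrm{poly}(1/\epsilon)}$. De, Diakonikolas and Servedio [5] obtained time $\mathrm{poly}(n,2^{\mathrm{poly}(1/\epsilon)})$ for $r=2$, and De and Servedio [6] obtained $O_{r,\epsilon}(1)\,\mathrm{poly}(n^r)$ for all $r$. These results yield ratio $1-\epsilon$ for Max-$r$-CSP when $\epsilon$ is fixed. As far as we know, no deterministic bound polynomial in $n$ and $1/\epsilon$ was available, even for MaxCut.

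Here we prove such bounds. Weights are arbitrary rational numbers written in binary, and $r$ is fixed. Our results are the following.

- A fully polynomial domination scheme for Max-$r$-CSP over arbitrary explicitly listed domains, and hence for MaxCut and Max-$r$-Sat.
- A fully polynomial domination scheme for every objective of degree $r$ on permutations. This covers quadratic assignment, the traveling salesman problem and linear ordering.
- The same for objectives of degree $r$ on the paths of an acyclic digraph, on the subsets of a given size, and on the solutions of a knapsack constraint.
- A deterministic algorithm, polynomial in the input size and $1/\epsilon$, which estimates $\Pr(f(x)\ge0)$ within an additive error $\epsilon$ for $f$ of degree $r$, where $x$ is either uniform on the cube or standard Gaussian.

All of them follow from Theorem 2.1, which constructs a short list of feasible solutions on which the objective has nearly its true distribution. The exponents of the running times are large and grow quickly with $r$, so the algorithms are not practical.

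The first idea is best seen on the cube. Suppose we wish to estimate the probability that a polynomial $P$ vanishes. We assign the variables one at a time, keep a list of partial assignments, and thin the list after each step. It turns out that to thin it safely we only need to know, for each pair $x,x'$ in the list, the probability that $P(x,y)=P(x',y)$ for a random completion $y$. The polynomial $P(x,y)-P(x',y)$ has smaller degree in $y$, so this probability can be estimated recursively.

For permutations this fails, because different partial permutations have different completions. The second idea is to construct a random permutation which looks uniform to polynomials of bounded degree, although each of its values is determined by reading a bounded number of independent random variables of polynomial range.

Several ingredients have a history. The thinning step is Maurey's sampling argument [18] made deterministic, and is close to kernel herding [4]. Alternate merging and thinning is standard in computational geometry [3]. Lowering the degree by the Cauchy–Schwarz inequality underlies the generators of Bogdanov and Viola [2] and Viola [20] for polynomials over finite fields, and Lemma 4.4 is modeled on [20]. The shuffle in Lemma 4.2 is a relative of Håstad's square lattice shuffle [12].

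Section 2 states the main theorem and reduces it to a statement about equations. Section 3 proves that statement in the absence of permutations, and Section 4 proves it in general. Section 5 treats the optimization problems. Section 6 contains the counting result and some open problems.

## 2 Sampling schemes

A *list* is a nonempty finite sequence, with repetitions allowed. We identify it with the distribution of a uniformly chosen entry. Error parameters are taken to be reciprocals of integers, and $L$ denotes the bit length of the input.

Solutions will be subsets of a finite ground set $U$. A *polynomial of degree at most $r$* is a function
$$f(S)=\sum_{A\subseteq S,\ |A|\le r}c_A\qquad (S\subseteq U),$$
given by its nonzero coefficients. In other words, it is a polynomial in the indicators of the elements of $U$.

A *sampling scheme* is an acyclic network of gates, one of which is the root. When a gate is called it returns a random subset of $U$, using fresh randomness. The *scope* of a gate is the set of elements that can occur in its output. There are four kinds of gates.

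- A *list gate* returns a random entry of an explicit list of sets.
- A *permutation gate* holds an $n\times n$ array of distinct elements $e_{ij}\in U$. It returns $\{e_{i,x(i)}:1\le i\le n\}$ for a uniformly random $x\in S_n$.
- A *choice gate* selects one of its children with prescribed positive rational probabilities, calls it, and returns the result.
- A *union gate* has two children with disjoint scopes. It calls both and returns the union of the results.

The output of the scheme is that of its root. Whenever they arise, gates that cannot be reached from the root are discarded, and gates with empty scope are replaced by the list $(\emptyset)$.

**Theorem 2.1** *Fix positive integers $r$ and $s$. There is a deterministic algorithm which, given a sampling scheme $\Sigma$, rational polynomials $f_1,\dots,f_s$ of degree at most $r$, and $\epsilon>0$, finds in time polynomial in $L/\epsilon$ a list $X$ of possible outputs of $\Sigma$ such that, for all real $\theta_1,\dots,\theta_s$,*
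$$\Big|\Pr_{S\sim X}\big(f_i(S)\ge\theta_i\text{ for all }i\big)-\Pr_{S\sim\Sigma}\big(f_i(S)\ge\theta_i\text{ for all }i\big)\Big|\le\epsilon .$$

**Corollary 2.2** *Fix $r$. Given a sampling scheme $\Sigma$, a rational polynomial $f$ of degree at most $r$, and $\epsilon>0$, one can find deterministically, in time polynomial in $L/\epsilon$, a possible output $S^*$ with $\Pr_{S\sim\Sigma}(f(S)>f(S^*))\le\epsilon$.*

Indeed, let $S^*$ be the best entry of $X$ and take $\theta$ slightly larger than $f(S^*)$. Minimization is handled by negating $f$.

We derive the theorem from the following proposition.

**Proposition 2.3** *Fix $r\ge0$. Let $\Sigma$ be a sampling scheme, and let $P_1,\dots,P_t$ be polynomials of degree at most $r$ whose coefficients are integer vectors of a common length. Given these and $\delta>0$, one can find deterministically, in time polynomial in $L/\delta$, a list $X$ of possible outputs of $\Sigma$ such that, for every $j$ and every vector $a$,*
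$$\Big|\Pr_{S\sim X}(P_j(S)=a)-\Pr_{S\sim\Sigma}(P_j(S)=a)\Big|\le\delta .$$

**Proof of Theorem 2.1:** We write an inequality as a disjoint union of equations, as in Hansen and Podolskii [11]. After scaling, let $f=\sum_{j=1}^m w_jM_j$, where $m\ge1$, the $M_j$ are monomials and the $w_j$ are integers. Let $B$ be the least integer with $2^B>\sum_j|w_j|$. We need only consider integer thresholds with $|\theta|<2^B$. Put
$$f^{(\ell)}=\sum_j\lfloor w_j/2^\ell\rfloor M_j,\qquad g_\ell=f^{(\ell)}+\lfloor-\theta/2^\ell\rfloor .$$
Since each $M_j$ takes the values $0$ and $1$,
$$g_0=f-\theta,\qquad 0\le g_\ell-2g_{\ell+1}\le m+1,\qquad g_{B+1}=g_B\le0 .$$
In particular, $g_{\ell+1}\ge0$ implies $g_\ell\ge0$. Thus $f\ge\theta$ if and only if either $g_B=g_{B+1}=0$, or $g_{\ell+1}<0\le g_\ell$ for some $0\le\ell<B$. These possibilities exclude each other, and in the latter case $0\le g_\ell\le m$ and $-m\le g_{\ell+1}\le-1$.

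The event $f\ge\theta$ is therefore a disjoint union of at most $K=1+Bm(m+1)$ events of the form $(f^{(\ell)},f^{(\ell+1)})=a$. Only the vectors $a$ depend on $\theta$.

Do this for each $f_i$, and let $K$ be the largest of the resulting bounds. The event in the theorem is a disjoint union of at most $K^s$ events, each prescribing the value of one of the polynomially many vectors
$$\big(f_1^{(\ell_1)},f_1^{(\ell_1+1)},\dots,f_s^{(\ell_s)},f_s^{(\ell_s+1)}\big).$$
Apply Proposition 2.3 to these vectors with $\delta=\epsilon/K^s$. $\square$

## 3 Schemes without permutations

In this section we prove Proposition 2.3 for schemes with no permutation gates. We need two lemmas. The first thins a distribution on vectors when only their approximate inner products are known.

**Lemma 3.1** *Let $v_1,\dots,v_M$ be unit vectors in a real Hilbert space. Suppose we are given a rational probability vector $(p_i)$, a positive integer $N$, and rationals $G_{ij}$ with $|G_{ij}-\langle v_i,v_j\rangle|\le1/N$. Then, in time polynomial in $N$ and the size of these data, we can find deterministically indices $i_1,\dots,i_N$ such that*
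$$\Big\|\frac1N\sum_{h=1}^Nv_{i_h}-\sum_ip_iv_i\Big\|^2\le\frac9N .$$

**Proof:** Choose the indices independently according to $(p_i)$, and put $c_i=|\{h:i_h=i\}|/N-p_i$. The squared norm in question is $Q=\sum_{i,j}c_ic_j\langle v_i,v_j\rangle$, and independence gives $E(Q)\le1/N$. Let $Q'=\sum_{i,j}c_ic_jG_{ij}$. As $\sum_i|c_i|\le2$, we always have $|Q-Q'|\le4/N$. Hence $E(Q')\le5/N$.

The variable $Q'$ is a sum of known terms, each depending on at most two of the random indices. Its conditional expectations can therefore be computed exactly. Fixing the indices one by one so that the conditional expectation never increases, we reach $Q'\le5/N$, and then $Q\le9/N$. $\square$

The second lemma describes the rest of the output as seen from one gate.

**Lemma 3.2** *Let $g$ be a gate with nonempty scope $U_g$.*

*(i) A run of the scheme calls $g$ at most once. Conditioned on calling it, the output is $S\cup Y$, where $S$ is the output of $g$, and $Y$ is independent of $S$ and disjoint from $U_g$. Neither the probability of the call nor the distribution of $Y$ depends on the distribution returned by $g$.*

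*(ii) A scheme whose output is distributed as $Y$ can be computed in polynomial time, without adding permutation gates.*

**Proof:** The calls made in a run form a tree, which branches only at union gates. If $g$ were called twice, both children of some union gate would have scopes containing $U_g$, which is impossible. If $g$ is called once, then $Y$ is the union of the outputs of the branches leaving the path from the root to $g$. Their scopes avoid $U_g$. They and the path are independent of the randomness used inside the call of $g$. This proves (i), and the argument allows arbitrary distributions at the gates without children.

For (ii), let $p_h$ be the probability that a call of $h$ leads to a call of $g$, with $p_g=1$. These numbers can be computed from the bottom up. Each is a sum over paths of products of choice probabilities, so the product of all denominators in the scheme is a common denominator.

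At each choice gate $h$ with $p_h>0$, change the probability $\alpha$ of each child $h'$ to $\alpha p_{h'}/p_h$, and delete the options of probability zero. At a union gate at most one child has positive $p$. By induction, each gate with $p_h>0$ now runs as it did before, conditioned on calling $g$, while the gates with $p_h=0$ are unaffected. Finally, replace $g$ by the list $(\emptyset)$. $\square$

We call $Y$ the *context* of $g$.

**Proof of Proposition 2.3 without permutation gates:** We use induction on $r$. For $r=0$ the polynomials are constant, and any single possible output will do.

Let $r\ge1$, let $z$ be the number of gates, and put $N=9tz^2/\delta^2$. We go through the choice and union gates, children before parents, and replace each by a list of $N$ of its possible outputs. We show that this can be done so that each replacement changes every probability $\Pr(P_j=a)$ by at most $\delta/z$. At the end the root is the required list.

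Consider a gate $g$ of the current scheme whose children are all lists. Its distribution can be written out explicitly, and has support of size polynomial in $L$ and $N$. Let $\nu$ be the distribution of its context in the current scheme. For each possible output $S$ of $g$, define a unit vector $v_S$ with coordinates
$$v_S(j,Y,a)=\begin{cases}\sqrt{\nu(Y)/t}&\text{if }P_j(S\cup Y)=a,\\ 0&\text{otherwise.}\end{cases}$$
These vectors are too long to compute, but their inner products have a simple form:
$$\langle v_S,v_{S'}\rangle=\frac1t\sum_{j=1}^t\Pr_{Y\sim\nu}\big(P_j(S\cup Y)-P_j(S'\cup Y)=0\big).\tag{1}$$

Recall that $S,S'\subseteq U_g$ and $Y\cap U_g=\emptyset$. In the difference in (1), the monomials that avoid $U_g$ cancel. Every other monomial has at most $r-1$ variables outside $U_g$. Thus the difference is an explicit polynomial of degree at most $r-1$ in $Y$.

Apply the induction hypothesis, with error $1/N$, to the scheme for $\nu$ given by Lemma 3.2 and to the family of all these differences. This gives all the inner products (1) within $1/N$. Lemma 3.1 now supplies a list $X_g$ of length $N$ for which
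$$w=E_{S\sim X_g}(v_S)-E_{S\sim g}(v_S)\qquad\text{satisfies}\qquad\|w\|\le3/\sqrt N .$$

Fix $j$ and $a$. Let $u$ be the unit vector with coordinate $\sqrt{\nu(Y)}$ at $(j,Y,a)$ for each $Y$, and zero elsewhere. Then
$$\Pr_{Y\sim\nu}(P_j(S\cup Y)=a)=\sqrt t\,\langle v_S,u\rangle .$$
By Lemma 3.2(i), replacing $g$ by $X_g$ changes $\Pr(P_j=a)$ by at most $\sqrt t\,|\langle w,u\rangle|\le3\sqrt{t/N}=\delta/z$, as needed.

It remains to bound the time. Every new list has length $N$, so the current scheme always has size polynomial in $\Lambda=L/\delta$. There is one recursive call for each gate. For an absolute constant $c$ the running time thus satisfies $T_r(\Lambda)\le\Lambda^c+\Lambda\,T_{r-1}(\Lambda^c)$. Hence $T_r(\Lambda)\le\Lambda^{2^{O(r)}}$. $\square$

## 4 Permutations

We now remove the permutation gates, at the price of raising the degree from $r$ to $O(r^2)$. Permutations are multiplied as functions, so $(xy)(i)=x(y(i))$. For $B\subseteq[n]$, let $\mathrm{Sym}(B)$ be the group of permutations that fix every point outside $B$.

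A list of elements of a finite group is *$\beta$-biased* if $\|E\rho(g)\|\le\beta$ for every nontrivial irreducible unitary representation $\rho$. Here $g$ is a random entry and the norm is the operator norm. Equivalently, in every unitary representation, the averages over the list and over the whole group differ by at most $\beta$ in norm. We use the following known fact.

**Lemma 4.1 ([14], [19])** *A $\beta$-biased list in $S_m$ can be constructed deterministically in time polynomial in $m/\beta$.*

One can take all words of length $O(\log(1/\beta))$ in the expanding generators of Kassabov [14] and the identity. Alternatively, one can use derandomized squaring [19]. Given a $\lambda$-biased list, multiply its entries along the edges of an explicit expander of degree $\mathrm{poly}(1/\mu)$ whose nontrivial normalized eigenvalues are at most $\mu$ in absolute value. The new list is $((1-\mu)\lambda^2+\mu)$-biased. Start from the $m^2$ transpositions $(i\ j)$, with $i=j$ allowed, which form a $(1-2/m)$-biased list for $m\ge2$ [7]. Then $O(\log m)$ steps with $\mu=1/10$ bring the bias below $1/4$, and further steps with $\mu=\lambda^2$ bring it below $\beta$.

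Our first aim is to express a nearly uniform permutation through permutations of small blocks. The number of rounds must not grow as the error decreases, and for this we need a second moment bound.

Put $q=\lfloor m^{1/30}\rfloor$. Split $[m]$ into $q$ intervals $R_1,\dots,R_q$ whose sizes differ by at most one. Let $H\le S_m$ be the group preserving each interval, and let $K\le S_m$ be the group preserving each residue class modulo $q$.

**Lemma 4.2** *Let $h,h'\in H$ and $\kappa\in K$ be independent and uniform. For all sufficiently large $m$, the density of $h\kappa h'$ with respect to the uniform distribution on $S_m$ has $L^2$-norm at most $3$.*

**Proof:** Let $\chi_0:[m]\to[q]$ be the coloring by residues, and let $m_{ac}$ be the number of points of color $c$ in $R_a$. Then $|m_{ac}-|R_a|/q|\le1$. Call a coloring *balanced* if it has these same counts.

We have $h^{-1}xh'^{-1}\in K$ exactly when $(\chi_0\circ h^{-1})\circ x=\chi_0\circ h'$. The colorings $\chi_0\circ h^{-1}$ and $\chi_0\circ h'$ are independent and uniform among the balanced ones. The density at $x$ is therefore $F(x)/\bar F$, where
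$$F(x)=\Pr(\chi\text{ and }\chi\circ x\text{ are both balanced})$$
for a uniform $\chi\in[q]^m$, and $\bar F$ is the average of $F$.

On each interval the prescribed counts form a most likely count vector, so $\Pr(\chi\text{ is balanced})\ge(m+1)^{-q^2}$. For balanced $\chi$ and uniform $x$, the coloring $\chi\circ x$ is uniform on a set containing all balanced colorings. Hence
$$\bar F\ge(m+1)^{-2q^2}=\exp(-O(m^{1/15}\log m)).\tag{2}$$

Let $T_{ab}=|x(R_a)\cap R_b|$, and call $x$ *typical* if $|T_{ab}-m/q^2|\le m^{3/5}$ for all $a,b$. By Hoeffding's inequality for the hypergeometric distribution, the fraction of atypical $x$ is at most $\exp(-m^{1/5})$. By (2) and $F\le1$, they contribute $o(1)$ to the mean of $(F/\bar F)^2$. It thus suffices to prove that $F(x)\le2\bar F$ for typical $x$.

Fourier inversion gives
$$F(x)=\int\exp\Big(-\mathrm i\sum_{a,c}m_{ac}(\theta_{ac}+\psi_{ac})\Big)\prod_{a,b}\varphi_{ab}^{T_{ab}},\qquad\varphi_{ab}=\frac1q\sum_ce^{\mathrm i(\theta_{ac}+\psi_{bc})}.$$
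Here $\theta_{a1}=\psi_{a1}=0$, and the integral is the average over all the other angles. Let $\xi_{abc}\in(-\pi,\pi]$ be congruent to $\theta_{ac}+\psi_{bc}$ modulo $2\pi$, and put $\gamma=m^{-2/5}$.

Suppose first that $|\xi_{abc}|>\gamma$ for some $a,b,c$. Since $\xi_{ab1}=0$, we get $|\varphi_{ab}|\le1-\Omega(\gamma^2/q)$. Also $T_{ab}\ge m/(2q^2)$. The integrand then has absolute value at most
$$\exp(-\Omega(m\gamma^2/q^3))\le\exp(-\Omega(m^{1/10}))=o(\bar F).$$

Suppose now that all $|\xi_{abc}|\le\gamma$. The number $\xi_{abc}-\xi_{a1c}-\xi_{1bc}+\xi_{11c}$ is a multiple of $2\pi$ of absolute value at most $4\gamma$, so it vanishes. Thus, for fixed $c$, $\xi_{abc}$ is a function of $a$ plus a function of $b$. As the $a$-th row and the $a$-th column of $T$ both sum to $|R_a|$,
$$\sum_{a,b}T_{ab}\xi_{abc}=\sum_a|R_a|\xi_{aac}.\tag{3}$$
Let $V_{ab}\le\gamma^2$ be the variance of $\xi_{abc}$ for a uniform $c$. Then
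$$\log\varphi_{ab}=\frac{\mathrm i}q\sum_c\xi_{abc}-\frac{V_{ab}}2+O(\gamma^3).$$
By (3), the linear terms cancel the exponent of the first factor of the integrand, modulo $2\pi\mathrm i$, up to $O(q^2\gamma)$. The integrand is therefore
$$\exp\Big(-\frac m{2q^2}\sum_{a,b}V_{ab}+O\big(q^2\gamma+q^2m^{3/5}\gamma^2+m\gamma^3\big)\Big).$$
The error term tends to zero uniformly, and the main term is real and does not depend on $x$.

Combining the two regions, there is a number $Z\ge0$ such that $F(x)=(1+o(1))Z+o(\bar F)$, uniformly over typical $x$. Averaging over these $x$ gives $Z\le(1+o(1))\bar F$. Hence $F(x)\le2\bar F$ for large $m$. $\square$

A *layer* is a product of independent random permutations, called *factors*, which belong to groups $\mathrm{Sym}(B)$ for pairwise disjoint nonempty blocks $B$. Put $c_0=4^{46}$.

**Lemma 4.3** *For all sufficiently large $n$ and all $\beta>0$, one can construct in time polynomial in $n/\beta$ a product of $c_0$ independent layers whose total variation distance from the uniform distribution on $S_n$ is at most $c_0n\beta$. Each factor is either drawn from an explicit list, or is uniform in $\mathrm{Sym}(B)$ for a block with $|B|\le n^{1/4}$.*

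**Proof:** Multiply $h\kappa h'$ by an independent entry of a $\beta$-biased list in $S_m$. By Lemma 4.2 and the definition of bias, applied to the regular representation, the density of the result is within $3\beta$ of $1$ in $L^2$. So, with an error of at most $2\beta$ in total variation, a uniform factor on a large block of size $m$ can be replaced by four layers. Three consist of uniform factors on blocks of size at most $\lceil m/q\rceil\le m^{0.97}$, and the fourth is drawn from a list.

Start with one uniform factor on $[n]$. In each round, make this replacement in all uniform factors whose blocks are larger than $n^{1/4}$. Factors on disjoint blocks commute, so a round multiplies the number of layers by at most four. Since $0.97^{46}<1/4$, we are done after 46 rounds. The number of replacements is at most $n\sum_{j<46}4^j\le c_0n/3$. $\square$

Write this product as $u_1u_2\cdots u_\ell$, padding it with identity factors so that $\ell=c_0n$. If $u_i$ comes from a list, let $\tilde u_i$ have the same distribution. If $u_i$ is uniform in $\mathrm{Sym}(B)$, draw $\tilde u_i$ from a $\beta$-biased list in $\mathrm{Sym}(B)$. Draw $\tau$ from a $\beta$-biased list in $S_n$. With all these choices independent, put
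$$\sigma=\tilde u_1\tilde u_2\cdots\tilde u_\ell\,\tau .$$
Let $x_d$ be the product of $d$ independent copies of $\sigma$, with $x_0$ the identity.

**Lemma 4.4** *Let $r\ge1$, let $n\ge r^4$ be sufficiently large, and let $\delta>0$. One can choose $\beta\ge(\delta/n)^{2^{O(r)}}$ so that the following holds. If $P$ is a vector-valued function on $S_n$ which is a sum of terms, each depending on at most $r$ fixed positions of the permutation, then*
$$\big|\Pr(P(x_{r+1})=0)-\Pr_{y\in S_n}(P(y)=0)\big|\le\delta .$$

**Proof:** Put $b=n^{1/4}$. For $-1\le d\le r$, say that $P$ has *type $d$* if there is a set $A$ with $|A|\le(r-d)b$ such that
$$P=\sum_{I\subseteq[n]\setminus A,\ |I|\le d}P_I,$$
where $P_I(y)$ depends only on the restriction $y|_{A\cup I}$. The functions in the lemma have type $r$, and only the zero function has type $-1$. For a fixed permutation $\omega$, the function $y\mapsto P(y\omega)$ has the same type as $P$, with the set $\omega(A)$ in place of $A$.

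Let $e_d$ be the supremum of $|\Pr(P(x_{d+1})=0)-\Pr_{y\in S_n}(P(y)=0)|$ over all $P$ of type $d$. Then $e_{-1}=0$. We claim that for $0\le d\le r$ and every positive integer $k$,
$$e_d\le\ell\beta+\ell n^{-k/4}+2\ell n^k\beta+2\ell n^k\sqrt{e_{d-1}}.\tag{4}$$

Let $P$ have type $d$, with set $A$. Write $x_{d+1}=x_d\tilde u_1\cdots\tilde u_\ell\tau$. The permutation $x_du_1\cdots u_\ell\tau$ is within $\ell\beta$ of uniform. We pass from one to the other by changing one factor at a time. Only the steps in which $u_i$ is uniform in some $\mathrm{Sym}(B)$, with $|B|\le b$, have any effect. Such a step compares $x_d\alpha\tilde u_i\omega$ with $x_d\alpha u_i\omega$, where
$$\alpha=\tilde u_1\cdots\tilde u_{i-1},\qquad\omega=u_{i+1}\cdots u_\ell\tau .$$

Put $A'=\omega(A)$ and $D=A'\cap B$. We first show that $D$ is usually small. Fix $u_{i+1},\dots,u_\ell$, and consider the representation of $S_n$ on $k$-tuples of distinct points. It shows that $\tau$ maps a given $k$-tuple into a given set of size at most $b$ with probability at most $(b/n)^k+\beta b^{k/2}$. There are at most $(rb)^k$ tuples in $A$, and $r\le n^{1/4}$. Therefore
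$$\Pr(|D|\ge k)\le n^{-k/4}+\beta n^k.\tag{5}$$

Now fix $\alpha$ and $\omega$ with $|D|<k$, and let $Q(y)=P(y\omega)$. For $g\in\mathrm{Sym}(B)$ put $\Delta(g)=\Pr(\tilde u_i=g)-\Pr(u_i=g)$. Let $V(y)$ be the standard unit vector indexed by the pair $(y|_D,Q(y))$, and define
$$W(y)=\Big\|\sum_g\Delta(g)V(yg)\Big\|^2 .$$
The number $\sum_g\Delta(g)\mathbf 1[Q(yg)=0]$ is a sum of at most $n^k$ coordinates of the vector inside this norm. By the Cauchy–Schwarz inequality, the step changes the conditional probability that $P$ vanishes by at most
$$n^{k/2}\sqrt{E\,W(x_d\alpha)}.\tag{6}$$

For uniform $y$ we have $E\,W(y)\le\beta^2$. This is the definition of bias, applied to the action of $\mathrm{Sym}(B)$ by right translation on vector-valued functions on $S_n$. To transfer the bound to $y=x_d\alpha$, expand the square:
$$W(y)=\sum_{g,g':\ g|_D=g'|_D}\Delta(g)\Delta(g')\,\mathbf 1[Q(yg)-Q(yg')=0].$$
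Two elements of $\mathrm{Sym}(B)$ that agree on $D$ agree on all of $A'$. Hence, in $Q(yg)-Q(yg')$, the terms $Q_I$ with $I\cap B=\emptyset$ cancel. Each remaining term depends only on the restriction of $y$ to $A'\cup B$ and to at most $d-1$ further points. So the difference has type $d-1$, and it retains this type as a function of $x_d$. Since $\sum_g|\Delta(g)|\le2$,
$$E\,W(x_d\alpha)\le\beta^2+4e_{d-1}.$$
Substituting in (6), adding (5), and summing over the steps proves (4).

Finally we choose the parameters. Put $\delta_r=\delta$. For $d=r,r-1,\dots,0$, let $k_d$ be the least positive integer with $n^{k_d/4}\ge4\ell/\delta_d$, and put
$$\delta_{d-1}=\Big(\frac{\delta_d}{8\ell n^{k_d}}\Big)^2 .$$
Take $\beta=\delta_{-1}$. If $e_{d-1}\le\delta_{d-1}$, then each of the four terms in (4), with $k=k_d$, is at most $\delta_d/4$. By induction $e_r\le\delta$. As $n^{k_d}\le n(4\ell/\delta_d)^4$, we have $\delta_{d-1}\ge(\delta_d/n)^{O(1)}$, which gives the bound on $\beta$. $\square$

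**Proof of Proposition 2.3 in general:** The case $r=0$ is trivial, so let $r\ge1$, and let $z$ be the number of gates. Permutation gates that are too small for Lemma 4.4 have size bounded in terms of $r$, and we write them out as lists.

In each remaining permutation gate, replace the uniform permutation by $x_{r+1}$, constructed for error $\delta/(2z)$. For a fixed context, $P_j-a$ is a function of the permutation of the kind covered by Lemma 4.4. By Lemma 3.2(i), all these replacements together change each $\Pr(P_j=a)$ by at most $\delta/2$.

The permutation $x_{r+1}$ is a product of $R=(r+1)(c_0+1)$ layers, and all its factors are drawn independently from explicit lists. Let $M$ be the largest length of these lists. Introduce a new ground element for each pair consisting of a factor and a position in its list. Replace the gate by a union of list gates, one for each factor, which return the new elements describing the choices made.

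To find $x_{r+1}(i)$, we follow the point $i$ through the layers and read at most one factor in each. Hence the indicator of the event $x_{r+1}(i)=j$ is a sum of at most $M^R$ monomials of degree at most $R$ in the new elements. There is no constant monomial, since $\tau$ is always read. So this polynomial vanishes when the gate is not called.

Distinct childless gates called in the same run have disjoint scopes. The indicator of an original element $e$ is therefore the sum of its indicator in the new scheme and the polynomials just described, taken over the replaced gates whose arrays contain $e$. Substitute these sums in $P_1,\dots,P_t$. We obtain polynomials of degree at most $rR=O(r^2)$ on a scheme without permutation gates, and the new input has size $(L/\delta)^{2^{O(r)}}$.

Apply the result of Section 3 with error $\delta/2$, and translate each entry of the resulting list back to a possible output of $\Sigma$. The total time is $(L/\delta)^{2^{O(r^2)}}$. This completes the proof of the proposition, and with it the proof of Theorem 2.1. $\square$

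## 5 Optimization problems

To apply Corollary 2.2, we have to describe a uniformly random feasible solution by a sampling scheme.

In Max-$r$-CSP each of $n$ variables has an explicitly listed domain. The objective is a sum of rational functions given by tables, each depending on at most $r$ variables. Take a ground element for every pair consisting of a variable and a value. A union of $n$ list gates produces a uniform assignment, and the objective has degree at most $r$. Only Section 3 is needed in this case, and we obtain the following.

**Theorem 5.1** *For each fixed $r$, weighted Max-$r$-CSP has a fully polynomial domination scheme, with running time $(L/\epsilon)^{2^{O(r)}}$.*

This includes MaxCut, Max-$r$-Sat, and weighted linear equations over $GF(2)$ with at most $r$ variables in each. It also includes the partition problem, in which one minimizes $(\sum_ia_ix_i)^2$ over $x\in\{-1,1\}^n$.

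A single permutation gate gives the next result.

**Theorem 5.2** *For each fixed $r$, there is a fully polynomial domination scheme for maximizing or minimizing*
$$\sum_{i_1,\dots,i_r}w\big(i_1,\dots,i_r;\,x(i_1),\dots,x(i_r)\big)$$
*over $x\in S_n$, where $w$ is an arbitrary rational array.*

The case $r=2$ is the general quadratic assignment problem. It contains weighted linear ordering and minimum linear arrangement. It also contains the asymmetric traveling salesman problem, since every tour corresponds to exactly $n$ permutations.

Choice gates allow us to impose constraints.

**Theorem 5.3** *For each fixed $r$, there is a fully polynomial domination scheme for optimizing a rational polynomial of degree at most $r$ over each of the following families:*

*(i) the arc sets of the paths between two given vertices of an acyclic digraph;*

*(ii) the subsets of $[n]$ of a given size;*

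*(iii) the sets $S\subseteq[n]$ with $\sum_{i\in S}a_i\le b$, where $a_i$ and $b$ are nonnegative integers written in binary.*

**Proof:** (i) Count the paths from each vertex to the target, and delete the vertices with none. The gate of the target is the list $(\emptyset)$. The gate of any other vertex $u$ chooses an arc $uv$ with probability proportional to the number of paths from $v$, and returns the union of $\{uv\}$ with the output of the gate of $v$. This produces a uniform path. Parallel arcs are allowed.

(ii) Use the digraph whose vertices record how many elements have been examined and how many have been chosen. The indicator of an element is a sum of indicators of arcs, so the degree does not increase.

(iii) We use the rounding method of [9]. Put $\eta=\epsilon/(2n)$. Decide on the items in order, but before deciding on item $i$, round the remaining capacity down to a member of a set $Z_i$. These sets are constructed for $i=n,n-1,\dots,1$ as follows.

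Let $h_i(z)$ be the number of ways to decide on items $i,\dots,n$ from capacity $z\ge0$, with rounding at the later stages only. This is a nondecreasing function with values in $[1,2^n]$, and it can be evaluated from the data of stage $i+1$. Start $Z_i$ with $0$. After a member $z$, add the least integer $z'\le b$ with $h_i(z')>(1+\eta)h_i(z)$, if there is one. It is found by binary search. Then $|Z_i|=O(n/\eta)$, and rounding at stage $i$ reduces the count by a factor of at most $1+\eta$.

We obtain a digraph of polynomial size whose paths represent distinct feasible sets. They include at least a fraction $(1+\eta)^{-n}\ge1-\epsilon/2$ of all feasible sets. Apply (i) with error $\epsilon/2$. $\square$

Thus quadratic shortest path in acyclic digraphs, maximum and minimum bisection, densest $k$-subgraph and quadratic knapsack all have fully polynomial domination schemes.

**Remark:** Taking $\epsilon=n^{-C}$ for a fixed $C$ gives a deterministic polynomial time algorithm with domination ratio at least $1-n^{-C}$ for each problem in this section. Since Theorem 2.1 handles several polynomials at once, the same holds for maximizing the minimum of a fixed number of such objectives.

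## 6 Concluding remarks

The dependence on $\epsilon$ cannot be made polynomial in $\log(1/\epsilon)$ unless P = NP, since for $\epsilon<2^{-n}$ the output for MaxCut is an optimal cut.

It was suggested in [1] to take the best point of a $k$-wise independent sample space. That property alone does not give our guarantee for small $k$. For even $n$, the vectors in $\{-1,1\}^n$ with $\prod_ix_i=-(-1)^{n/2}$ form an $(n-1)$-wise independent space. It misses all the maximum cuts of $K_n$, and they form a fraction $\Theta(n^{-1/2})$ of all cuts. So $k$ would have to be of order at least $\epsilon^{-2}$.

### 6.1 Polynomial threshold functions

**Proposition 6.1** *Fix $r$. Let $x$ be either uniform in $\{-1,1\}^n$ or a standard Gaussian vector in $\mathbb R^n$. Given a rational polynomial $f$ of degree at most $r$ in $n$ variables and $\epsilon>0$, one can compute $\Pr(f(x)\ge0)$ within an additive error $\epsilon$, deterministically, in time polynomial in $n$, $L$ and $1/\epsilon$.*

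**Proof:** The first case is contained in Theorem 2.1. For the second, replace each coordinate by a random entry of a list of $K$ rational approximate quantiles, whose distribution function is within $2/K$ of the normal one. Every line parallel to an axis meets the set $\{f\ge0\}$ in at most $r+1$ intervals. Replacing the coordinates one at a time therefore changes the probability by at most $4n(r+1)/K$. Take $K=8n(r+1)/\epsilon$. Now $f$ has degree at most $r$ in the indicators of the values of the coordinates, and we apply Theorem 2.1 with error $\epsilon/2$. $\square$

The Gaussian case with $r=2$ was proved in [5]. On the cube, additive error cannot be replaced by relative error for $r\ge2$ unless P = NP, because deciding whether the probability is positive includes MaxCut.

### 6.2 Open problems

- Our exponents grow exponentially with $r$ or faster, whereas random sampling needs only $O(1/\epsilon)$ evaluations of the objective. Does Max-$r$-CSP have a domination scheme with running time $C_r(L/\epsilon)^C$ for an absolute constant $C$? Are there fully polynomial domination schemes for MaxSat and for linear equations over $GF(2)$ with no bound on the arity?

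- The spanning trees of an arbitrary graph can be sampled efficiently, but we do not know how to fit them into our framework. Is there a fully polynomial domination scheme for quadratic objectives on this family?

- The constant ratios of [1] are also achieved in NC, while our algorithm treats the gates one after another. Can ratio $1-n^{-C}$ be achieved for MaxCut in NC?
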